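# Gradient-based Learning in Games Can Be Non-Ergodic at Every Small Step-Size under Hölder Noise

Claude

*Autonomous unpublished manuscript*

*Abstract*— **In strongly monotone games, the stochastic projected gradient (SPG) algorithm with a small constant step-size has a unique invariant measure when the noise is Lipschitz in mean square. We show that "Lipschitz" cannot be replaced by "$\alpha$-Hölder" for any $\alpha<1$, even if the noise is bounded with non-degenerate covariance, and however small the step-size is made. Fix any strongly monotone game of total dimension $d$ with a Lipschitz gradient field and an interior equilibrium. Consider unbiased oracles with $M$ equally likely outcomes, whose noise is small enough to keep the iterates in a ball around equilibrium. If $\alpha<1-\frac{M}{d(M-1)}$, then a Baire-generic oracle in the $\alpha$-Hölder closure of the Lipschitz ones defeats *all* step-sizes below an explicit constant at once. At each of them, SPG has a continuum of ergodic invariant measures, and its law fails to converge from an open dense set of initializations in the ball. In any dimension, and for any non-Lipschitz concave modulus of continuity, the same holds for a generic set of step-sizes. What survives under Hölder noise is convergence up to a Wasserstein error of order $\gamma^{1/(2-2\alpha)}$, where $\gamma$ is the step-size, and this order is attained.**

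## I. Introduction

A basic model of learning in a continuous game has each player follow a noisy estimate of their own payoff gradient:

$$X_{n+1}=\Pi\big(X_n+\gamma V(X_n,\omega_n)\big).\tag{SPG}$$

Here $X_n$ is the action profile, $V$ is a stochastic oracle, $\Pi$ is the projection onto the action space, and $\gamma>0$ is a constant step-size. The noise never dies out, so long-run predictions are made in terms of the invariant measures of this Markov chain. Such predictions are simplest when there is only one.

Lotidis, Mertikopoulos, Bambos and Blanchet [1] proved uniqueness in $\lambda$-strongly monotone games with $N$ players. They assume that the oracle is continuous in $x$, unbiased, bounded in mean square, and satisfies

$$\mathbb E\|V_i(x,\omega)-V_i(y,\omega)\|^2\le L\|x-y\|^2\quad\text{for every player } i.\tag{1}$$

For $\gamma<2\lambda/(NL)$, they show that the invariant measure is unique. They also show that, in Wasserstein distance, the law of $X_n$ converges to it geometrically and the mean occupation measure at rate $O(1/n)$. Their point of departure from earlier work [2] is that the noise need not have a density.

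One may suspect that (1) is only a convenience. Their existence theorem does not use it. Moreover, for small $\gamma$, continuous noise with non-degenerate covariance makes the rescaled iterates resemble an ergodic Ornstein–Uhlenbeck process. Even if some step-sizes resonate badly with a given oracle, one would expect to be able to choose another. This leads to the question:

*If the noise is non-degenerate and almost Lipschitz, is there always a small step-size at which learning forgets its initialization?*

***Our contributions and related work:*** The answer is no. For every $\alpha<1$, we give a quadratic game and a single bounded, unbiased, $\alpha$-Hölder oracle with covariance close to the identity, under which (SPG) has a continuum of ergodic invariant measures for every $\gamma\in(0,1]$. The number of players grows like $1/(1-\alpha)$.

This is a special case of Theorem 1. In any Lipschitz, strongly monotone game with an interior equilibrium and large enough dimension, the same behavior is generic among small finite-sum Hölder noises, at all small step-sizes. Theorem 2 treats all dimensions and all non-Lipschitz moduli, for generic step-sizes. Theorem 3 and Section V determine how far apart invariant measures can be under Hölder noise.

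The main difficulty is that the oracle is fixed before the step-size is chosen, and it sees only the current action profile. We overcome this by storing an approximation of $\gamma$ in the low-order digits of that profile. The oracle reads these digits and adds a small correction that copies them into the next iterate. The corrections must average to exactly zero, since the game may not change. We arrange this by partitioning the integers into many additive bases.

Existing uniqueness theorems rely either on a density component of the noise [2], [3], or on a Lipschitz-type condition: almost sure co-coercivity [4], Lipschitz dependence of the noise law in Wasserstein distance [5], or Lipschitz continuity in $L^p$ for some $p>1$ [6]. Multiple invariant measures are known to occur when the mean field has several stable zeros [7], [8]. That cannot be the cause here, because the mean update is a strict contraction. The closest counterexample we know is Stenflo's [9], in which two affine contractions, chosen with continuous state-dependent probabilities, have several stationary laws. It concerns one Markov chain, whereas we must control a continuum of chains with one oracle.

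Two of our tools are borrowed. Producing nested trapping regions by a Baire argument comes from the theory of generic homeomorphisms [10]; see [11] for genericity in Hölder closures of Lipschitz maps. Building additive bases from digit expansions goes back to Raikov and Stöhr [12]. To our knowledge, the encoding of the step-size and the resulting statement for all step-sizes are new.

***Paper outline:*** Sections II and III fix the setting. Section IV contains the main results and their proofs, and Section V gives examples.

## II. Preliminaries

***Continuous games:*** Each player $i=1,\dots,N$ has a compact convex action set $\mathcal X_i$ and a payoff $u_i$ on $\mathcal X=\prod_i\mathcal X_i\subset\mathbb R^d$. We write $v=(\nabla_{x_i}u_i)_i$, and all vector norms are Euclidean unless marked otherwise. The game is *$\lambda$-strongly monotone* if $\langle v(x)-v(y),x-y\rangle\le-\lambda\|x-y\|^2$ on $\mathcal X$. It then has a unique Nash equilibrium $x^*$, and $v(x^*)=0$ if $x^*$ is interior.

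***Wasserstein distance & Markov processes:*** We write $\mathcal W_p$ for the Wasserstein-$p$ distance, and $P_x^{(n)}$ for the law of $X_n$ given $X_0=x$. A set is *invariant* if the chain started in it almost surely stays in it. An invariant probability measure is *ergodic* if it is an extreme point of the set of all such measures.

For a Feller chain, every nonempty compact invariant set $T$ carries an ergodic measure. Indeed, by the Krylov–Bogolyubov theorem, the invariant measures carried by $T$ form a nonempty compact convex set. This set has an extreme point, which is also extreme among all invariant measures.

***Moduli and genericity:*** A *modulus* is a continuous, increasing, concave function $\psi$ on $[0,\infty)$ with $\psi(0)=0$. It is *non-Lipschitz* if $\psi(t)/t\to\infty$ as $t\to0$. Concavity gives

$$\min\{1,t/s\}\le\psi(t)/\psi(s)\qquad(s,t>0).\tag{2}$$

A property is *generic* if it holds on a countable intersection of open dense sets. In an open subset of a Banach space, such an intersection is dense by Baire's theorem. For compact $E\subset\mathbb R$, let $K(E,s)$ be the least number of intervals of length $s$ that cover $E$.

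## III. Learning Dynamics

***Assumption 1:*** The game is $\lambda$-strongly monotone and $v$ is $\ell$-Lipschitz. We set $\bar\gamma=\lambda/\ell^2$.

***Assumption 2:*** For some $R>0$, the ball $\mathbb B=\{x\in\mathbb R^d:\|x-x^*\|\le R\}$ lies in $\mathcal X$.

Let $G_\gamma(x)=x+\gamma v(x)$. For $\gamma\le\bar\gamma$, expanding the square gives

$$\|G_\gamma(x)-G_\gamma(y)\|^2\le(1-\gamma\lambda)\|x-y\|^2\le(1-\gamma\lambda/2)^2\|x-y\|^2.\tag{3}$$

***Finite-sum oracles:*** Fix $M\ge2$. At each stage an index $a\in\{1,\dots,M\}$ is drawn uniformly and independently, and the players observe

$$V(x,a)=v(x)+\xi_a(x),\qquad \textstyle\sum_a\xi_a\equiv0 .$$

For $\xi=(\xi_1,\dots,\xi_M)$ and a modulus $\psi$, put

$$\|\xi\|_\infty=\max_a\sup_x\|\xi_a(x)\|,\qquad \|\xi\|_\psi=\|\xi\|_\infty+\max_a\sup_{x\ne y}\frac{\|\xi_a(x)-\xi_a(y)\|}{\psi(\|x-y\|)} .$$

Let $\mathcal L$ be one of the following two spaces; our results hold for both.

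1. All Lipschitz tuples $\xi$ with zero sum.
2. Those among them for which each $\xi_a$ is the gradient of a function $f_a$.

In the second case, $V(\cdot,a)$ is the exact gradient field of the sampled game with payoffs $u_i+f_a$. For $N=1$, this is ordinary finite-sum stochastic gradient ascent.

Let $\mathcal H_\psi$ be the closure of $\mathcal L$ in the Banach space of tuples with $\|\xi\|_\psi<\infty$. Our space of oracles is the open set

$$\mathcal O_\psi=\{\xi\in\mathcal H_\psi:\|\xi\|_\infty<\lambda R/2\}.$$

These oracles are continuous, unbiased and bounded, so they meet every assumption of [1] except possibly (1). We call $\xi$ *non-degenerate* if $\frac1M\sum_a\xi_a(x)\xi_a(x)^\top$ is positive definite for all $x\in\mathcal X$. This is an open condition, and it can be met whenever $M>d$.

***Markovian structure:*** Write $F_{\gamma,a}=G_\gamma+\gamma\xi_a$, so that (SPG) is the Feller chain $X_{n+1}=\Pi(F_{\gamma,a_n}(X_n))$. For $\xi\in\mathcal O_\psi$, $\gamma\le\bar\gamma$ and $x\in\mathbb B$, (3) gives

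$$\|F_{\gamma,a}(x)-x^*\|\le R-\gamma\big(\lambda R/2-\|\xi\|_\infty\big)<R.\tag{4}$$

Thus $\mathbb B$ is invariant, and the projection never acts on trajectories that start in it.

## IV. Analysis and Main Results

### A. Non-uniqueness at every step-size

We say that (SPG) is *fragmented* at $(\xi,\gamma)$ if both of the following hold.

- **(a)** For every nonempty open $O\subset\mathbb B$, there is a continuum of pairwise disjoint compact invariant sets, each of which meets $O$. In particular, there is a continuum of ergodic invariant measures with pairwise disjoint supports.
- **(b)** For every $x$ in an open dense subset of $\mathbb B$, we have $\inf_n\mathcal W_1(P_x^{(n)},P_x^{(n+1)})>0$. In particular, the law of $X_n$ has no limit.

By (a), the mean occupation measures cannot have a common limit for all initializations in any open subset of $\mathbb B$. Throughout, let

$$D=d\,(M-1)/M .$$

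**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and let $\psi(t)=t^\alpha$ with $0<\alpha<1-1/D$. Then, for generic $\xi\in\mathcal O_\psi$, (SPG) is fragmented at $(\xi,\gamma)$ for every $\gamma\in(0,\bar\gamma]$.*

Since non-degeneracy is an open condition, the conclusion also holds for generic non-degenerate oracles.

The proof relies on a structure that is stable under perturbation. An *$\varepsilon$-splitting* for $(\xi,\gamma)$ consists of four pairwise disjoint compact sets $A_{b,p}\subset\mathbb B$, indexed by $b,p\in\{0,1\}$, with two properties. First, the interior of each meets every open ball of radius $\varepsilon$ centered in $\mathbb B$. Second,

$$F_{\gamma,a}(A_{b,p})\subset\operatorname{int}A_{b,1-p}\qquad\text{for all }a,b,p.\tag{5}$$

So the bit $b$ is conserved and the bit $p$ alternates, whatever the noise does.

**Lemma 1.** *If $(\xi,\gamma)\in\mathcal O_\psi\times(0,\bar\gamma]$ has an $\varepsilon$-splitting for arbitrarily small $\varepsilon$, then (SPG) is fragmented at $(\xi,\gamma)$.*

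*Proof.* For each finite binary word $w$, we define a compact invariant set $T_w$ and a closed ball $B_w\subset T_w\cap O$ of positive radius. For the empty word, take $\mathbb B$ and any closed ball in $O$.

Given $T_w$ and $B_w$, choose an $\varepsilon$-splitting with $\varepsilon$ smaller than the radius of $B_w$. For $b=0,1$, let $T_{wb}=T_w\cap(A_{b,0}\cup A_{b,1})$, and let $B_{wb}$ be a closed ball in the nonempty open set $\operatorname{int}B_w\cap\operatorname{int}A_{b,0}$. The sets $T_{w0}$ and $T_{w1}$ are invariant and disjoint.

Along an infinite word, the intersection of the $T_w$ is compact and invariant. It contains the intersection of the $B_w$, so it meets $O$. Different infinite words give disjoint sets, which proves (a).

The interiors of the sets of all these splittings, as $\varepsilon\to0$, have an open dense union in $\mathbb B$. If $x\in A_{b,p}$, then $X_n$ alternates between $A_{b,0}$ and $A_{b,1}$. Hence $\mathcal W_1(P_x^{(n)},P_x^{(n+1)})\ge\operatorname{dist}(A_{b,0},A_{b,1})>0$ for all $n$, which proves (b). ■

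The next lemma is what will keep the perturbed oracle unbiased.

**Lemma 2.** *Let $q\ge2$ be an integer and $Q=10(M+1)q^M$. There is a $Q\mathbb Z^d$-periodic coloring of $\mathbb Z^d$ with $q^{d(M-1)}$ colors such that, for each color, every point of $\mathbb Z^d$ is a sum of $M$ points of that color.*

*Proof.* By coloring each coordinate separately, we may assume $d=1$. Put $m=10(M+1)$. Partition $\mathbb Z/m\mathbb Z$ into $I_2=\{0,1,3\}$, $I_a=\{10a\}$ for $3\le a\le M$, and the set $I_1$ of all remaining residues.

For every residue $t$, one of $t,\,t-1,\,t-3$ lies in $I_1$. Indeed, if neither $t$ nor $t-1$ does, then $t=1$, and $t-3=-2\in I_1$. Therefore $I_1+I_2=\mathbb Z/m\mathbb Z$, and so $I_1+\dots+I_M=\mathbb Z/m\mathbb Z$.

Modulo $Q$, each integer has a unique expansion

$$t+m\textstyle\sum_{j=1}^M w_jq^{j-1},\qquad 0\le t<m,\quad 0\le w_j<q.$$

If $t\in I_a$, its color is the list of the $M-1$ digits $(w_j)_{j\neq a}$. The digit $w_a$ does not affect the color.

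Now fix a color and an integer $k$. Choose $t_a\in I_a$ with $\sum_at_a\equiv k\pmod m$. Let $k_a^0\in[0,Q)$ have remainder $t_a$, the given color, and $a$-th digit zero. The difference $k-\sum_ak_a^0$ is divisible by $m$, so it is congruent modulo $Q$ to $m\sum_aw'_aq^{a-1}$ for some digits $w_a'$. The integers $k_a=k_a^0+mw_a'q^{a-1}$ have the given color, and their sum is congruent to $k$ modulo $Q$. Adding a multiple of $Q$ to $k_M$ makes the sum equal to $k$. ■

We now come to the main construction.

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold. Let $\psi$ be a modulus, and let $E\subset(0,\bar\gamma]$ be a nonempty compact set with*

$$\liminf_{s\to0}K(E,s)\,\big(s/\psi(s)\big)^D=0.\tag{6}$$

*Then, for each $\varepsilon\in(0,R)$, the set*

$$\mathcal U_\varepsilon(E)=\{\xi\in\mathcal O_\psi:\ (\xi,\gamma)\text{ has an }\varepsilon\text{-splitting for every }\gamma\in E\}$$

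*is open and dense in $\mathcal O_\psi$.*

*Proof.* By compactness, (5) persists under small changes of $\gamma$ and small uniform changes of $\xi$. So the pairs $(\xi,\gamma)$ that have an $\varepsilon$-splitting form an open subset of $\mathcal O_\psi\times(0,\bar\gamma]$. As $E$ is compact, $\mathcal U_\varepsilon(E)$ is open.

For density, it suffices to approximate a given $\xi\in\mathcal L\cap\mathcal O_\psi$. Put $\gamma_0=\min E$ and $\kappa=\gamma_0\lambda/2$. By (3), $G_\gamma$ is $(1-\kappa)$-Lipschitz for every $\gamma\in E$. Below, $s$ tends to zero along a sequence realizing (6), and $C$ denotes constants that do not depend on $s$.

*Step 1: Labels and sites.* Choose a finite set $\Gamma\subset E$ such that every $\gamma\in E$ has some $g\in\Gamma$ with

$$|\gamma-g|\le\kappa s/(80\ell R).\tag{7}$$

By subdividing the intervals of an optimal cover, we can take $|\Gamma|\le CK(E,s)$. Also fix, independently of $s$, a finite $(\kappa/40)$-net $\Theta\subset[0,\frac12]^d$ of that cube. A *label* is a tuple

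$$(g,b,p,\theta)\in\Gamma\times\{0,1\}^2\times\Theta .$$

Let $q\ge2$ be the least integer for which $q^{d(M-1)}$ is at least the number of labels. Take the coloring of Lemma 2, and map the colors onto the labels by any surjection. Then $Q\le CK(E,s)^{1/D}$. Setting $h=sQ\ge s$, we get from (6) that

$$h/\psi(s)\to0,\quad\text{and in particular}\quad h\to0.\tag{8}$$

To each $k\in\mathbb Z^d$ with label $(g,b,p,\theta)$, associate the *site* $z=s(k+\theta)$, which inherits that label. Distinct sites are at distance at least $s/2$. The sites with a given label form a nonempty $h\mathbb Z^d$-periodic set. Call a site *active* if $\|z-x^*\|\le R-s$.

*Step 2: Rounding with a nearly unchanged mean.* Let $z$ be an active site with label $(g,b,p,\cdot)$. Put $y_a=F_{g,a}(z)$, and note that the mean of these points is $\bar y=G_g(z)$. We claim that there are active sites $z_1,\dots,z_M$ with labels of the form $(g,b,1-p,\cdot)$, whose mean $\bar z$ satisfies

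$$\|\bar z-\bar y\|\le\kappa s/40,\qquad\text{and}\qquad\|z_a-y_a\|\le Ch\ \text{ for all }a.\tag{9}$$

Write $\sum_ay_a/s=k+M\theta'$ with $k\in\mathbb Z^d$ and $\theta'\in[0,1/M)^d$. Choose $\theta\in\Theta$ within $\kappa/40$ of $\theta'$. By Lemma 2, $k=\sum_ak_a$, where every $k_a$ has label $(g,b,1-p,\theta)$.

Add elements of $Q\mathbb Z^d$ to $k_1,\dots,k_{M-1}$, and subtract their sum from $k_M$. In this way we can arrange that $\|k_a-y_a/s\|_\infty\le Q$ for $a<M$. It follows that $\|k_M-y_M/s\|_\infty\le(M-1)Q+1$.

The sites $z_a=s(k_a+\theta)$ satisfy (9), because $\bar z-\bar y=s(\theta-\theta')$. Finally, (4) gives

$$\|z_a-x^*\|\le R-\gamma_0(\lambda R/2-\|\xi\|_\infty)+Ch,$$

so these sites are active for small $s$.

*Step 3: The perturbed oracle.* For each active site $z$, define

$$\eta_a(z)=(z_a-\bar z)/g .$$

Then $\sum_a\eta_a(z)=0$. Since $\xi_a(z)=(y_a-\bar y)/g$, (9) gives $\|\eta_a(z)-\xi_a(z)\|\le Ch$. As $\xi$ is Lipschitz and $s\le h$,

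$$\|\eta_a(z)-\xi_a(x)\|\le Ch\qquad\text{whenever }\|x-z\|\le s/5.\tag{10}$$

Fix a smooth function $\phi:\mathbb R^d\to[0,1]$ that equals $1$ on the closed ball of radius $1/10$ and vanishes outside the ball of radius $1/5$. Put $\phi_z(x)=\phi((x-z)/s)$. For active $z$, these functions have disjoint supports contained in $\mathbb B$. Set $\xi'=\xi+W$, where

$$W_a=\sum_{z\text{ active}}\phi_z\cdot\big(\eta_a(z)-\xi_a\big).$$

Then $\sum_aW_a=0$. By (10), $W$ is bounded by $Ch$ and is $(Ch/s)$-Lipschitz. Moreover,

$$\xi'_a(x)=\eta_a(z)\qquad\text{whenever }z\text{ is active and }\|x-z\|\le s/10.\tag{11}$$

In the gradient case $\xi_a=\nabla f_a$, we use instead

$$W_a=\sum_{z\text{ active}}\nabla(\phi_z\,\varphi_{a,z}),\qquad \varphi_{a,z}(x)=\langle\eta_a(z),x-z\rangle-f_a(x)+f_a(z).$$

This adds the terms $\varphi_{a,z}\nabla\phi_z$ to the previous formula. They sum to zero over $a$ and vanish on the balls in (11). On the support of $\phi_z$, (10) gives $\|\nabla\varphi_{a,z}\|\le Ch$ and $|\varphi_{a,z}|\le Chs$. So the added terms are also bounded by $Ch$ and $(Ch/s)$-Lipschitz.

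In both cases $\xi'\in\mathcal L$, and by (2),

$$\|W_a(x)-W_a(y)\|\le Ch\min\Big\{1,\frac{\|x-y\|}{s}\Big\}\le \frac{Ch}{\psi(s)}\,\psi(\|x-y\|).$$

By (8), $\|\xi'-\xi\|_\psi\to0$. In particular, $\xi'\in\mathcal O_\psi$ for small $s$.

*Step 4: A splitting for each step-size.* Let $\gamma\in E$, and choose $g$ as in (7). Let $A_{b,p}$ be the union of the closed balls of radius $s/10$ around the active sites with labels $(g,b,p,\cdot)$. These four sets are compact, pairwise disjoint, and contained in $\mathbb B$.

Every point of $\mathbb B$ is within $\varepsilon/2$ of a point $x'$ with $\|x'-x^*\|\le R-\varepsilon/2$. There is a site with any prescribed label within $\sqrt d\,h$ of $x'$. Once $\sqrt d\,h+s<\varepsilon/2$, that site is active, and so the first property of an $\varepsilon$-splitting holds.

To check (5), let $x$ lie in the ball around such a site $z$, and let $F'_{\gamma,a}$ be the update map of $\xi'$. By (11) and the identity $G_g(z)+g\eta_a(z)=\bar y+z_a-\bar z$,

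$$F'_{\gamma,a}(x)-z_a=\big[G_\gamma(x)-G_\gamma(z)\big]+(\gamma-g)\big[v(z)+\eta_a(z)\big]+\big[\bar y-\bar z\big].$$

We have $\|v(z)+\eta_a(z)\|\le\ell R+\lambda R/2\le2\ell R$. Using (7) and (9), we obtain

$$\|F'_{\gamma,a}(x)-z_a\|\le(1-\kappa)\frac{s}{10}+\frac{\kappa s}{40}+\frac{\kappa s}{40}<\frac s{10}.$$

The site $z_a$ is active and has label $(g,b,1-p,\cdot)$, so (5) holds. None of the conditions on $s$ depends on $\gamma$. Hence $\xi'\in\mathcal U_\varepsilon(E)$ for all small $s$ in our sequence. ■

*Proof of Theorem 1.* For $j\ge2$, let $E_j=[\bar\gamma/j,\bar\gamma]$. Then

$$K(E_j,s)(s/\psi(s))^D=O\big(s^{D(1-\alpha)-1}\big)\to0 .$$

By Proposition 1, a generic $\xi$ belongs to $\mathcal U_{R/j}(E_j)$ for all $j\ge2$. Each $\gamma\in(0,\bar\gamma]$ lies in $E_j$ for all large $j$, so Lemma 1 applies. ■

The same construction gives a result with no restriction on the dimension or on how close the modulus is to Lipschitz.

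**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, with any $d\ge1$ and $M\ge2$, and let $\psi$ be a non-Lipschitz modulus. For generic $\xi\in\mathcal O_\psi$, (SPG) is fragmented at $(\xi,\gamma)$ for generic $\gamma\in(0,\bar\gamma]$. If $\psi(t)=t^\alpha$ with $0<\alpha<1$, then for generic $\xi$ the set of such $\gamma$ has Hausdorff dimension at least $\min\{1,D(1-\alpha)\}$.*

*Proof.* Singletons satisfy (6). So a generic $\xi$ lies in $\mathcal U_{R/j}(\{\gamma\})$ for all $j\ge2$ and all rational $\gamma\in(0,\bar\gamma]$. For such $\xi$ and each $j$, the step-sizes that have an $(R/j)$-splitting form an open dense set. Intersect these sets over $j$ and apply Lemma 1.

For the last claim, take for each positive rational $\beta<\min\{1,D(1-\alpha)\}$ a self-similar Cantor set $E_\beta\subset(0,\bar\gamma]$ of dimension $\beta$. It has $K(E_\beta,s)=O(s^{-\beta})$, so it satisfies (6). Apply Proposition 1 to these countably many sets, and then Lemma 1. ■

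By concavity, a modulus is either non-Lipschitz or $O(t)$. In the latter case, [1] gives uniqueness for every $\xi\in\mathcal O_\psi$ and all sufficiently small $\gamma$. So, among moduli of continuity, the Lipschitz ones are exactly those that guarantee uniqueness at all small step-sizes.

### B. Convergence up to an error floor

Although uniqueness fails, the coupling argument of [1] still shows that all invariant measures are close to each other. The next statement allows general, not necessarily finite-sum, oracles.

**Theorem 3.** *Suppose that Assumption 1 holds. Let $V(x,\omega)=v(x)+\xi(x,\omega)$, where $\xi$ is continuous in $x$, centered, square-integrable, and satisfies*

$$\mathbb E\|\xi(x,\omega)-\xi(y,\omega)\|^2\le H^2\|x-y\|^{2\alpha}\tag{12}$$

*for some $H>0$ and $\alpha\in(0,1)$. Let $\gamma\le\bar\gamma$ and $r_\gamma=(2\gamma H^2/\lambda)^{1/(2-2\alpha)}$. Then, for every invariant measure $\mu$ and every $x\in\mathcal X$,*

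$$\mathcal W_2^2(P_x^{(n)},\mu)\le(1-\gamma\lambda/2)^n\operatorname{diam}(\mathcal X)^2+r_\gamma^2 .$$

*Moreover, any two invariant measures are within $\mathcal W_2$-distance $r_\gamma$.*

*Proof.* Run two copies $X_n,Y_n$ with the same noise, and let $\delta_n=\mathbb E\|X_n-Y_n\|^2$. Since $t^{2\alpha}\le r_\gamma^{2\alpha-2}(r_\gamma^2+t^2)$ for all $t\ge0$, we have

$$\gamma^2H^2t^{2\alpha}\le\tfrac{\gamma\lambda}{2}(r_\gamma^2+t^2).$$

The projection is non-expansive and the noise is centered, so (3) and (12) yield

$$\delta_{n+1}\le(1-\gamma\lambda/2)\,\delta_n+(\gamma\lambda/2)\,r_\gamma^2 .$$

Iterating gives $\delta_n\le(1-\gamma\lambda/2)^n\delta_0+r_\gamma^2$. Take $Y_0\sim\mu$, and let $X_0$ equal $x$ or be drawn from a second invariant measure. ■

## V. Examples

All three examples use $N$ players with scalar actions and payoffs $u_i(x)=-x_i^2/2$. Thus $d=N$, $v(x)=-x$, and $\lambda=\ell=\bar\gamma=1$.

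***Non-degenerate noise at every step-size:*** Let $\alpha\in(0,1)$, $N>\frac12+\frac1{1-\alpha}$ and $\mathcal X_i=[-3\sqrt N,3\sqrt N]$. Start from the additive noise that is uniform on the $M=2N$ vectors $\pm\sqrt N e_j$. It has identity covariance and lies in $\mathcal O_\psi$ with $R=3\sqrt N$.

Here $D=N-\frac12$, so Theorem 1 applies. Arbitrarily close to this noise in $\alpha$-Hölder norm, there is one oracle under which (SPG) is fragmented for every $\gamma\in(0,1]$. For instance, two players suffice for $\alpha<1/3$, and eleven suffice for $\alpha=0.9$.

***The error floor is attained:*** If the noise may vanish at equilibrium, non-uniqueness is elementary. Take $\mathcal X=[-1,1]^2$, let $J$ be the rotation by a right angle, and use the $\alpha$-Hölder noise $\xi_\pm(x)=\pm\|x\|^{\alpha-1}Jx$, with $\xi_\pm(0)=0$. Then

$$\|x+\gamma V(x,\pm)\|^2=(1-\gamma)^2\|x\|^2+\gamma^2\|x\|^{2\alpha}.$$

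For every $\gamma\le1$, the origin and the circle of radius $(\gamma/(2-\gamma))^{1/(2-2\alpha)}$ are both invariant. So the order of $r_\gamma$ in Theorem 3 is optimal for every $\alpha\in(0,1)$.

***Stochastic rounding:*** For $\alpha\ge1/2$, the floor is also attained by non-degenerate noise, if the oracle may depend on $\gamma$. The construction is an interpolated form of unbiased gradient quantization [13]. It also tests the step-size threshold of [1].

**Proposition 2.** *Let $\mathcal X=[-3,3]^N$ and $0<r\le\gamma\le1$. There is a bounded, continuous, unbiased oracle with noise covariance at least $I$ for which:*

1. *(SPG) with step-size $\gamma$ has two invariant measures at $\mathcal W_1$-distance at least $r$.*
2. *Condition (1) holds with $L=1+(2/\gamma-1)/N$.*
3. *If $\alpha\in[\frac12,1)$ and $r=\gamma^{1/(2-2\alpha)}$, then (12) holds with $H=3\sqrt2$.*

*Proof.* Let $e=(1,\dots,1)/\sqrt N$ and $\Delta=2r/\gamma\le2$. Draw $\zeta$ uniformly from $\{\pm1\}^N$ and, independently, $U$ uniformly from $[0,1]$. For $t\in r\mathbb Z$, define the rounding error

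$$\chi(t)=\Delta\Big\lfloor\frac{\langle e,\zeta\rangle-t}{\Delta}+U\Big\rfloor-\big(\langle e,\zeta\rangle-t\big),$$

and extend $\chi$ affinely between consecutive points of $r\mathbb Z$. Set

$$V(x)=-x+\zeta+\chi(\langle e,x\rangle)\,e .$$

Since $\mathbb E[\chi(t)\mid\zeta]=0$, the oracle is unbiased and its covariance is at least $I$. Each coordinate of the noise is at most $3$ in absolute value, so the projection never acts.

If $\langle e,X_n\rangle\in r\mathbb Z$, then $\langle e,X_{n+1}-X_n\rangle\in\gamma\Delta\mathbb Z=2r\mathbb Z$. Hence the subsets of $\mathcal X$ on which $\langle e,x\rangle/r$ is an even integer, respectively an odd integer, are compact and invariant. They are nonempty and at distance at least $r$, which proves the first claim.

For $t,t'\in r\mathbb Z$, given $\zeta$, the difference of the two floors takes at most two consecutive integer values. Therefore

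$$\mathbb E|\chi(t)-\chi(t')|^2=\Delta^2f(1-f)\le\Delta|t-t'|,\tag{13}$$

where $f$ is the fractional part of $|t-t'|/\Delta$. For consecutive grid points, $f=\gamma/2$ and the left side equals $r^2(2/\gamma-1)$. So $t\mapsto\chi(t)$ is $\sqrt{2/\gamma-1}$-Lipschitz into $L^2$. The second claim follows from

$$\mathbb E|V_i(x)-V_i(y)|^2=(x_i-y_i)^2+\tfrac1N\,\mathbb E|\chi(\langle e,x\rangle)-\chi(\langle e,y\rangle)|^2 .$$

For the third claim, we have $\gamma=r^{2-2\alpha}$ and $\Delta=2r^{2\alpha-1}$. The estimate $\|\chi(t)-\chi(t')\|_{L^2}\le\sqrt2|t-t'|^\alpha$ follows from the Lipschitz bound when $|t-t'|\le r$. It follows from (13) when $t,t'\in r\mathbb Z$, since $\alpha\ge\frac12$. Any other interval splits into at most three intervals of these two kinds. ■

By the first two claims, for every $L\ge1+1/N$ uniqueness can fail at $\gamma=2/(NL-N+1)$. For $N=1$, this is exactly the threshold $2\lambda/(NL)$ of [1]. For general $N$, it exceeds that threshold by a factor of at most $L/(L-1)$. So the factor $N$ there cannot be removed, even for non-degenerate noise.

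## VI. Concluding remarks

The Lipschitz condition of [1] cannot be traded for Hölder continuity, non-degeneracy and a careful choice of step-size. Under the hypotheses of Theorem 1, a generic oracle makes (SPG) remember its initialization forever at every $\gamma\le\bar\gamma$. This memory is held at a fine scale: by Theorem 3, all invariant measures agree up to $O(\gamma^{1/(2-2\alpha)})$, which is small compared with the usual fluctuation scale $\sqrt\gamma$.

Two questions remain open. First, the restriction $\alpha<1-1/D$ reflects the number of step-sizes that our labels can store. We do not know whether, in a fixed dimension, every non-degenerate oracle with a larger Hölder exponent admits some small step-size with a unique invariant measure. Second, our construction does not keep the individual sampled games monotone, and we do not know whether Theorem 1 survives that constraint.
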